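\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage{enumitem}

\begin{document}

\title{The Spare Width That a Minimum-Speed Swarm Needs in a Virtual Tube Where Obstacles Appear Online}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot that cannot stop can be trapped by obstacles that appear while it is moving. We determine how much spare width prevents this in a planar rectangular virtual tube. The robots move abreast, with velocities within $v'$ of a forward velocity of size $v>v'$. Obstacles of extended diameter $b$ appear at arbitrary places, at least $T_{\rm a}$ apart in time and at least $D_{\rm w}$ ahead. They are reported to all robots, and at most $P$ are pending at once. Let $H=(b/v')(v/D_{\rm w}+\ln P/T_{\rm a})$. For small $H$, we design a switching logic that keeps any number of robots safe forever with spare width $Pb(1+O(H))$. Conversely, for a fixed speed ratio and $P$ above an explicit polynomial threshold, every controller needs $Pb(1+\Omega(H))$, and no width suffices once $H$ exceeds a constant. The sufficient condition extends to trapezoid tubes of bounded taper, to bounded curvature, and to swarms of many rows whose failed robots become obstacles. It also shows that Conway's Fool can survive for a time exponential in its power. The constants are explicit but large.
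\end{abstract}

\section{Introduction}

\subsection{Background}

A virtual tube gives a robotic swarm a common region through which to move. Fixed-wing unmanned aerial vehicles and other robots with a minimum speed cannot wait inside such a region. If the way ahead closes, a collision can become inevitable long before it happens. The way may close because an obstacle is detected late, or because a robot fails and stays where it is. A designer therefore needs to know how much of the tube to leave empty, and whether leaving enough of it empty always works.

\subsection{Existing Strategies for Obstacles and Faults}

Gao, Bai and Quan \cite{gao} guide a swarm with minimum and maximum speeds through a trapezoid virtual tube. They enclose each obstacle in a triangle and divide the rest of the tube into obstacle-free parts. Failed robots are one of their motivations. Their analysis, however, takes the partition as given and assumes that its parts are large enough. Virtual tubes have also been replanned as obstacles are detected \cite{mao}. Loiter circles give decentralized infinite-horizon safety among known obstacles \cite{r3r}. Crash faults have been studied for agents on graphs \cite{okumura,amir}, without a minimum speed.

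For known obstacles, planar capacity is described by max-flow min-cut theorems for flows and thick paths \cite{mitchell,arkin}. Karaman and Frazzoli \cite{karaman} find a critical speed for one forward-moving vehicle in a random forest, and Varshney \cite{varshney} studies the throughput of a flock there. In these models the obstacles do not react to the chosen route.

Obstacles that do react occur in the angel game, in which a devil removes one square of an infinite board per turn. An angel of power at least two escapes forever \cite{mathe,kloster}; see also \cite{bowditch,gacs}. However, Conway \cite{conway} shows that an angel which always advances, called a \emph{Fool}, is caught whatever its power. A robot with a minimum forward speed is a Fool. Thus some limit on the number of obstacles is unavoidable. We are not aware of a matching positive result, even for one robot.

\subsection{Motivation and Contribution}

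If $P$ obstacles of extended diameter $b$ are known before the routes are chosen, they cost a width $Pb$ in the worst case. This paper finds the additional cost of not knowing them. We consider a row of robots moving abreast, with velocities within $v'$ of a forward velocity of size $v>v'$. Obstacles appear at least $T_{\rm a}$ apart in time and at least $D_{\rm w}$ ahead, and all robots are told of them. At most $P\ge3$ are pending at once. The governing quantity is
\begin{equation}
H=\frac1{\bar w}+\frac{\ln P}{\bar k},\qquad
\bar w=\frac{v'D_{\rm w}}{vb},\quad \bar k=\frac{v'T_{\rm a}}{b}. \label{H}
\end{equation}
The contributions are as follows.

\begin{itemize}[leftmargin=0.3cm]
\item In a rectangular tube with $H\le1/3000$, a spare width of $Pb(1+24000H)$ keeps the row safe forever (\emph{Theorem 2}). The bound does not depend on the number of robots. It needs no separation between obstacles.

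\item Let $\gamma=v_{\max}/v_{\min}$, $\bar w,\bar k\ge1$ and $P\ge(34\gamma)^4(\bar w+\bar k)^2$. Then every controller needs a spare width of at least $Pb(1+H/(300\gamma))$, and no width suffices if $H\ge(34\gamma)^4$ (\emph{Theorem 3}). For fixed $\gamma$ and small $H$, the optimum in this range is therefore $Pb(1+\Theta(H))$.

\item With modified scales, the sufficient condition holds in trapezoid tubes whose legs have slope below $v'/v$, under a turning radius constraint. It protects any number of well-spaced rows against their own failed robots (\emph{Corollary 1}). It also gives an exponential survival time for Conway's Fool (\emph{Corollary 2}).
\end{itemize}

The controller overestimates the size of each group of obstacles. The factor depends on how many more obstacles can appear before the row reaches the group. Each arrival lowers this number, so the old obstacles shrink, and the room released pays for the new one.

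Several ingredients are classical. Merging intervals about their centroid goes back to Goodman and Goodman \cite{goodman}, and its convex envelope description is familiar from sticky particles \cite{brenier}. Recovering a planar flow from cut distances is due to Hassin \cite{hassin}. Thresholds that vary slowly with scale are used in sparse tables \cite{itai}. Our lower bound adapts Conway's argument. The new steps are the cut value of Section III, its stability under arrivals (\emph{Lemma 5}), and the resulting switching logic.

\section{Problem Formulation}

\subsection{Robot Model}

The $i$th robot has position $\mathbf p_i=(x_i,y_i)$ and safety radius $r_{\rm s}$. With $\mathbf n_{\rm c}=(1,0)$ and $0<v'<v$, its motion satisfies
\begin{equation}
\dot{\mathbf p}_i=\mathbf v_{{\rm c},i},\qquad
\|\mathbf v_{{\rm c},i}-v\mathbf n_{\rm c}\|\le v'. \label{model}
\end{equation}
Both its speed and its forward speed lie between $v_{\min}=v-v'$ and $v_{\max}=v+v'$. Fix a spacing $d>2r_{\rm s}$. A \emph{row} is a set of $M\ge1$ robots with a common coordinate $x$ and with $y_{i+1}-y_i\ge d$.

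\textbf{Remark 1}. The controller of \cite{gao} takes its commands from the set \eqref{model} in the middle area of the tube. A bound on the norm alone would not exclude waiting, since a single integrator can reverse arbitrarily often.

\subsection{Virtual Tube Model}

We describe the tube by the positions allowed to the robot centers, so that the boundary clearance is already deducted:
\[
\mathcal T=\{(x,y):0\le x\le L,\ 0\le y-y_{\rm r}(x)\le W(x)\}.
\]
Here $y_{\rm r}$ and $W$ are affine. A \emph{rectangular} tube has $y_{\rm r}=0$, constant $W$ and $L=\infty$. Let $W_0$ and $W_1$ be the least and greatest widths, and let $\mu$ be the larger absolute slope of the two legs. The \emph{spare width} is
\[
\sigma=W_0-(M-1)d.
\]
For $\xi\in[0,W_0]$, the \emph{lane} $\xi$ is the line $y=y_{\rm r}(x)+\xi W(x)/W_0$. Its absolute slope is at most $\mu$.

\subsection{Problem Formulation}

An obstacle of radius $r_{\rm o}$ forbids to the robot centers a closed disc of \emph{extended diameter} $b=2(r_{\rm o}+r_{\rm s})$. Its center has $x\in[0,L]$ and does not move. It is \emph{pending} from its appearance until it is removed or its disc lies wholly behind the row.

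\textbf{Assumption 1}. Initially there is no obstacle, and the robots form a row in $\mathcal T$ whose lanes differ by at least $d$.

\textbf{Assumption 2}. Appearances are at least $T_{\rm a}$ apart in time. The coordinate $x$ of each new center exceeds that of the row by at least $D_{\rm w}$. Times and places are otherwise arbitrary, and may depend on the past motion.

\textbf{Assumption 3}. At most $P\ge3$ obstacles are pending at any time. Their total number may be infinite.

\textbf{Assumption 4}. The robots share a clock and know the parameters and the initial row. Appearances and removals are reported to all of them at once.

\begin{itemize}[leftmargin=0.3cm]
\item \textbf{Online passing-through problem}. Under \emph{Assumptions 1--4}, find causal commands satisfying \eqref{model} such that the robots remain a row, stay in $\mathcal T$ until $x=L$, and avoid every obstacle.
\end{itemize}

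For rectangular tubes, $\sigma^*$ denotes the infimum of the spare widths for which the problem can be solved from every initial row. We put $\sigma^*=\infty$ if there is none.

\section{Controller Design with a Fixed List of Obstacles}

\subsection{Preliminaries}

We write $|\cdot|$ for length, $\#$ for cardinality, and $a_+=\max(a,0)$. Coinciding obstacles or points are counted separately.

\subsubsection{Discrete Model}

The design is carried out in normalized units, and \emph{Theorem 2} converts it back. At each step $s=0,1,\dots$, a row consists of points $y_1,\dots,y_M\in[d,N]$ with $y_{i+1}-y_i\ge d$. Each point may move by at most $1$ per step.

An obstacle is a pair $(x_o,y_o)\in\mathbb Z\times[0,N]$. There is a list $\mathcal O$ of at most $P$ obstacles, which is initially empty. An \emph{update} at step $t$ adds one obstacle with $x_o>t+w$ and may delete another. Updates are at least $k$ steps apart. The row is \emph{safe} at step $s$ if $|y_i-y_o|>1/2$ for all $i$ and all listed $o$ with $|s-x_o|\le1$.

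The integers $k\ge w\ge1$ and $P\ge3$ are required to satisfy
\begin{equation}
\begin{gathered}
H_0:=\frac1w+\frac{\ln P}{k}\le10^{-3},\\
N-Md\ge P(1+8000H_0).
\end{gathered}\label{disc}
\end{equation}

Let $\Gamma$ be the finite set of points of $[0,N]$ that are congruent modulo $1$ to a multiple of $1/w$, to $N$, or to one of the initial values $y_i$, $y_i-d$. A \emph{segment} is a closed interval with endpoints in $\Gamma$, possibly a single point. For a segment $A=[a_1,a_2]$, put
\[
A^+=[a_1-1,a_2+1]\cap[0,N].
\]
Let $\hat y_o$ be a point of $\Gamma$ nearest to $y_o$. Let $I_o$ be the largest segment all of whose points are within $1/2+2/w$ of $\hat y_o$.

\subsubsection{Profiles and Capacities}

A \emph{profile} is a nondecreasing $1$-Lipschitz function $\psi$ that is linear between consecutive points of $\Gamma$, equals $0$ on $(-\infty,0]$, and equals $Md$ on $[N,\infty)$. We write $\psi([a_1,a_2])=\psi(a_2)-\psi(a_1)$. A profile determines the row
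\begin{equation}
y_i=\min\{y:\psi(y)\ge id\}. \label{row}
\end{equation}
The initial row comes from the profile with slope $1$ on the intervals $[y_i-d,y_i]$ and slope $0$ elsewhere.

If $\psi(I_o)=0$, then $|y_i-y_o|>1/2$ for all $i$. Indeed, write $I_o=[a_1,a_2]$. By \eqref{row}, no $y_i$ lies in $(a_1,a_2]$, and this set contains $[y_o-1/2,y_o+1/2]\cap(0,N]$.

A profile $\tilde\psi$ is a \emph{successor} of $\psi$ if
\[
\psi(y-1)\le\tilde\psi(y)\le\psi(y+1)\quad\text{for all }y.
\]
In this case each point \eqref{row} moves by at most $1$, and $\psi(A)\le\tilde\psi(A^+)$ for every segment $A$.

A \emph{capacity} is a function $K$ on segments that is monotone under inclusion and satisfies $0\le K(A)\le|A|$ and
\[
K(A_1\cup A_2)\le K(A_1)+K(A_2)\quad\text{if }A_1\cap A_2\ne\varnothing.
\]
A profile \emph{obeys} $K$ if $\psi(A)\le K(A)$ for all segments $A$.

\textbf{Lemma 1}. Let $K$ be a capacity and $\psi$ a profile with $\psi(A)\le K(A^+)$ for all $A$. Put $u(0)=0$, and $u(z)=\psi(z+1)$ for $z>0$. Then the values
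\begin{equation}
\tilde\psi(y)=\min_{z\in\Gamma,\ z\le y}\big(u(z)+K([z,y])\big),\quad y\in\Gamma, \label{step}
\end{equation}
define a successor of $\psi$ that obeys $K$.

\emph{Proof}. See \emph{Appendix A}. $\square$

\subsubsection{Spreading Points on a Line}

For a finite family $Z$ of real numbers and $\lambda>0$, put
\[
\Phi(y)=y^2-\lambda\sum_{z\in Z}|y-z|.
\]
Let $U(Z,\lambda)$ be the open set on which $\Phi$ exceeds its convex envelope. Informally, each point receives an interval of length $\lambda$, and overlapping intervals merge without losing length.

\textbf{Lemma 2}. (a) The set $U(Z,\lambda)$ contains $Z$. A component containing $n$ points of $Z$ has length $\lambda n$ and is centered at their mean.

(b) If $Z_1\subset Z_2$ and $\lambda_1\le\lambda_2$, then $U(Z_1,\lambda_1)\subset U(Z_2,\lambda_2)$.

(c) If an interval $I$ is not contained in $U(Z,\lambda)$, then $|I\cap U(Z,\lambda)|\ge\frac\lambda2\#(Z\cap I)$.

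\emph{Proof}. See \emph{Appendix B}. $\square$

For a nonempty finite set $Q$, a subset $C$ and a map $f:Q\to\mathbb R$, define the \emph{gap}
\[
G(f,C,\lambda)=|\operatorname{conv}f(Q)\setminus U(f(C),\lambda)|.
\]

\textbf{Lemma 3}. Let $C\subset C'\subset Q$, $\#(C'\setminus C)\le1$ and $\lambda\ge\lambda'>0$. Let $f,f':Q\to\mathbb R$ satisfy $\max(f-f')-\min(f-f')\le\rho$. Then
\[
G(f,C,\lambda)\le\Big(G(f',C',\lambda')+\rho+\lambda'-\frac{\lambda-\lambda'}2\#C\Big)_+.
\]

\emph{Proof}. See \emph{Appendix B}. $\square$

\subsection{Cuts and Their Values}

Fix the list $\mathcal O$ and the step $t_0$ of the latest update. Before the first update, put $t_0=-k$. Define
\[
E=U\big((\hat y_o)_{o\in\mathcal O},8\big),\qquad \pi(y)=|E\cap[0,y]|.
\]
Then $|E|\le8P$. The coordinate $\pi$ collapses the lanes that are far from all obstacles. This is what makes the final bound independent of $M$.

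For $h\ge0$, the \emph{inflation factor} is
\[
\Lambda(h)=1+\frac4w+\sum_{\substack{0\le j\le P\\ j<\lfloor h/k\rfloor}}\frac{450}{\max(w,jk)}.
\]
It is nondecreasing. Since $\sum_{j=1}^P1/j\le2\ln P$ and $k\ge72$, we have
\begin{gather}
1+4/w\le\Lambda(h)\le1+1000H_0\le2, \label{Lam1}\\
\Lambda(h+k)-\Lambda(h)\ge450/h\quad\text{if }w\le h\le72P. \label{Lam2}
\end{gather}

A \emph{cut at step $s\ge t_0$} is a triple $(B,C,Q)$. Its \emph{base} $B=[a_1,a_2]$ is a segment, and $C\subset\mathcal O$. The finite set $Q\subset\mathbb Z\times\Gamma$ contains $(s,a_1)$, $(s,a_2)$ and every $o\in C$, where $o$ is placed at $(x_o,\hat y_o)$. The \emph{horizon} $X$ is the largest first coordinate in $Q$, and the cut has inflation $\lambda=\Lambda(X-t_0)$.

Consider the three projections
\[
f_0(x,y)=\pi(y),\qquad f_\pm(x,y)=(\pi(y)\pm x)/3.
\]
The cut always \emph{uses} $f_0$. It uses $f_+$ if $a_1>0$, and it uses $f_-$ if $a_2<N$. Its \emph{value} is
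\begin{equation}
|B\setminus E|+g,\qquad g=\frac1\lambda\max_{f\text{ used}}G(f,C,\lambda). \label{value}
\end{equation}

By \emph{Lemma 2}(a), every projection that is used satisfies
\begin{equation}
|\operatorname{conv}f(Q)|\le\lambda(g+\#C). \label{span}
\end{equation}
If $B\ne[0,N]$, then $f_+$ or $f_-$ is used. Since $\pm x=3f_\pm-f_0$ and $\lambda\le2$, it follows in this case that
\begin{equation}
|x-s|\le8(g+\#C)\quad\text{for all }(x,y)\in Q. \label{reach}
\end{equation}
Thus a cut can reach far ahead only if it has a large value or many obstacles.

\subsection{Safety Analysis}

Let $K_s(A)$ be the infimum of the values of the cuts at step $s$ whose base contains $A$. Let $K_s^{X_0}(A)$ be the same infimum restricted to horizons $X\ge X_0$.

\textbf{Lemma 4}. For fixed $\mathcal O$ and $t_0$, the following hold.

(a) $K_s$ is a capacity. If $A_1\cap A_2\ne\varnothing$, then
\[
K_s^{X_0}(A_1\cup A_2)\le K_s^{X_0}(A_1)+K_s(A_2).
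\]

(b) $K_s(A)\le K_{s+1}(A^+)$ and $K_s^{X_0}(A)\le K_{s+1}^{X_0}(A^+)$.

(c) $K_s(I_o)=0$ if $o\in\mathcal O$ and $|s-x_o|\le1$.

\emph{Proof}. See \emph{Appendix C}. $\square$

The \emph{nominal controller} applies \eqref{step} with $K=K_{s+1}$. By \emph{Lemmas 1} and \emph{4}, it turns a profile obeying $K_s$ into a successor obeying $K_{s+1}$. The row therefore stays safe as long as the list does not change.

\section{Switching Logic for New Obstacles}

\subsection{Effect of One Update}

Suppose that an update occurs at step $t$. In this section and in \emph{Appendix D}, primed objects refer to the new list and to the update step $t$. Unprimed objects refer to the old list and to $t_0\le t-k$. The current profile need not obey $K_t'$. The key fact is that it respects every new cut that reaches at least $w$ steps ahead.

\textbf{Lemma 5}. Under \eqref{disc}, if $\psi$ obeys $K_t$, then $\psi(A)\le K_t'^{\,t+w}(A)$ for every segment $A$.

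\emph{Proof}. See \emph{Appendix D}. $\square$

\subsection{Switching Logic Design}

The next $w$ steps are used to reach a profile that obeys the new capacity. Put $\tilde K_{t+w}=K'_{t+w}$, and proceed backward for $s=t+w-1,\dots,t$. Let $r_s(A)=0$ if $A\subset I_o$ for some $o\in\mathcal O'$ with $|s-x_o|\le1$. Otherwise let
\[
r_s(A)=\min\big(|A|,\tilde K_{s+1}(A^+)\big).
\]
Then define
\[
\tilde K_s(A)=\min\sum\nolimits_j r_s(A_j),
\]
where the minimum is over all subdivisions of $A$ into consecutive segments $A_j$. The function $r_s$ is monotone. Restricting and concatenating subdivisions shows that $\tilde K_s$ is a capacity.

The switching logic obtains $\psi_{s+1}$ from $\psi_s$ by \eqref{step} with
\begin{equation}
K=\begin{cases}\tilde K_{s+1}&\text{if }t\le s<t+w,\\ K'_{s+1}&\text{if }s\ge t+w,\end{cases}\label{switch}
\end{equation}
where $t$ is the latest update. Before the first update, it uses the nominal controller.

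\textbf{Theorem 1}. In the discrete model, suppose that \eqref{disc} holds. Then, for every initial row and every sequence of updates, the logic \eqref{switch} is well defined and keeps the row safe at all steps.

\emph{Proof}. Initially $E=\varnothing$ and $K_0(A)=|A|$, so $\psi_0$ obeys $K_0$. Suppose that $\psi_t$ obeys $K_t$ when an update occurs. Let $\phi_t=\psi_t,\phi_{t+1},\dots$ be the profiles that the nominal controller would produce with the old list. Write $F_s=K_s'^{\,t+w}$. We claim that
\begin{equation}
\tilde K_s(A)\ge K_s'(A),\quad \tilde K_s(A)\ge\min\big(\phi_s(A),F_s(A)\big) \label{claim}
\end{equation}
for $t\le s\le t+w$. This holds at $s=t+w$, where $F_s=K_s'$.

Assume \eqref{claim} at step $s+1$. We first check both bounds with $r_s$ in place of $\tilde K_s$. The first follows from \emph{Lemma 4}. For the second, suppose that $A\subset I_o$ with $o\in\mathcal O'$ and $|s-x_o|\le1$. Since $s<t+w$, the obstacle $o$ is not the new one, so $\phi_s(A)=0$. Otherwise, we use $|A|\ge\phi_s(A)$ and
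\begin{align*}
\tilde K_{s+1}(A^+)&\ge\min\big(\phi_{s+1}(A^+),F_{s+1}(A^+)\big)\\
&\ge\min\big(\phi_s(A),F_s(A)\big).
\end{align*}

Now take a subdivision of $A$. By subadditivity, its sum is at least $K_s'(A)$. If $r_s(A_j)\ge\phi_s(A_j)$ for all $j$, the sum is also at least $\phi_s(A)$. If not, one term is at least $F_s(A_j)$, and each other term is at least $K_s'(A_i)$. The sum is then at least $F_s(A)$ by \emph{Lemma 4}(a). This proves \eqref{claim}.

By \eqref{claim} and \emph{Lemma 5}, $\psi_t$ obeys $\tilde K_t$. Since $\tilde K_s(A)\le\tilde K_{s+1}(A^+)$, \emph{Lemma 1} gives successors obeying $\tilde K_{t+1},\dots,\tilde K_{t+w}$. These rows are safe, because $\tilde K_s(I_o)=0$ for all $o\in\mathcal O'$ with $|s-x_o|\le1$. From step $t+w$, the nominal controller applies to the new list. As $w\le k$, the hypothesis is restored by the time of the next update. $\square$

\textbf{Remark 2}. Each robot can run \eqref{switch} itself and read its position from \eqref{row}. No messages are needed beyond \emph{Assumption 4}, but the law is not based on local sensing. One step takes a number of arithmetic operations polynomial in $\#\Gamma$, $w$ and $P$, although the degree is high. Indeed, at most seven points of $Q$ determine $X$ and the projected intervals. By \emph{Lemma 2}(b), it is best to put in $C$ every obstacle that fits them. By \eqref{reach}, a cut with $B\ne[0,N]$ and a point with $|x-s|>72P$ has value at least $|B|$ and can be ignored. For $B=[0,N]$, it is best to take $C=\mathcal O$ and the largest inflation.

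\subsection{Sufficient Spare Width}

We now return to physical units.

\textbf{Theorem 2}. Suppose that \emph{Assumptions 1--4} hold.

(i) In a rectangular tube, the online passing-through problem can be solved if $H\le1/3000$ and
\[
\sigma\ge Pb(1+24000H).
\]

(ii) In a trapezoid tube with $\mu<v'/v$, let $R>0$ and $b_1=b\sqrt{1+\mu^2}$. Choose $\ell\ge b$ such that
\begin{equation}
\mu+\frac{3b_1W_1}{2W_0\ell}\le\frac{v'}v,\qquad
\frac{6\mu b_1}{W_0\ell}+\frac{6b_1W_1}{W_0\ell^2}\le\frac1R, \label{ell}
\end{equation}
and put $H_\ell=\ell/D_{\rm w}+\ell\ln P/(vT_{\rm a})$. The problem can be solved if $H_\ell\le1/3000$ and $\sigma\ge Pb_1(1+24000H_\ell)$. The paths start tangent to the lanes, are continuously differentiable, and have curvature at most $1/R$.

In both cases the forward speed is constantly $v$.

\emph{Proof}. See \emph{Appendix E}. $\square$

\textbf{Corollary 1}. Consider any number of rows, at least $D_{\rm w}$ apart, with $d>2r_{\rm s}\sqrt{1+(v'/v)^2}$. Suppose that the obstacles are failed robots, which stop where they are, and that failures are at least $T_{\rm a}$ apart. Suppose also that each row satisfies \emph{Assumptions 1, 3, 4} and the conditions of \emph{Theorem 2}(i) or (ii) with $b=4r_{\rm s}$. Then no working robot ever collides.

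\emph{Proof}. Each row runs its own controller and keeps a vacant place for each failed member. The distances between rows are constant. Hence a failure satisfies \emph{Assumption 2} for every row behind it, and does not affect the rows ahead. A robot in the same row starts at lateral distance at least $d$ from the failed robot, and its path has absolute slope at most $v'/v$. It therefore stays at distance at least $d/\sqrt{1+(v'/v)^2}>2r_{\rm s}$. $\square$

A Fool of power $q$ plays on $\mathbb Z^2$. In each turn the devil removes one square, and the Fool jumps to a remaining square. The jump changes each coordinate by at most $q$ and must increase the first one.

\textbf{Corollary 2}. For all large $q$, a Fool of power $q$ can survive $\lfloor e^{q/3000}\rfloor$ turns, advancing by exactly one in each turn.

\emph{Proof}. Take $k=\lfloor(q-1)/2\rfloor$, $w=k-1$, $P=\lfloor e^{q/3000}\rfloor$, $M=d=1$ and $N=9P+1$. Then \eqref{disc} holds for large $q$. After $r$ turns, the Fool stands at $(r,j)$, where $j$ is an integer nearest to the value of $2y_1$ at step $rk$. Its lateral jumps are at most $2k+1\le q$.

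If the devil now removes $(r',j')$ with $r'>r$, list an obstacle with $x_o=r'k$, and let $y_o$ be the point of $[0,N]$ nearest to $j'/2$. By \emph{Theorem 1}, $|2y_1-j'|>1$ at step $r'k$, so the Fool misses this square. $\square$

\section{Necessity of the Spare Width}

The next theorem applies to all controllers, including those that vary the forward speed. It holds already for one robot.

\textbf{Theorem 3}. Let $\gamma=v_{\max}/v_{\min}$. Under \emph{Assumptions 1--4}, suppose that $\bar w,\bar k\ge1$ and $P\ge(34\gamma)^4(\bar w+\bar k)^2$. Then, for every $M\ge1$,
\[
\sigma^*\ge Pb\Big(1+\frac{H}{300\gamma}\Big).
\]
If also $H\ge(34\gamma)^4$, then $\sigma^*=\infty$. Both statements remain true if at most $P$ obstacles may appear in total.

\emph{Proof}. See \emph{Appendix F}. $\square$

When the hypotheses of \emph{Theorem 3} hold and $H\le1/3000$, we obtain
\[
\frac{H}{300\gamma}\le\frac{\sigma^*}{Pb}-1\le24000H .
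\]
Moreover, for fixed $\gamma$ and $7000\le\bar w\le\bar k$, the largest $P$ for which any finite width suffices is $\exp(\Theta(v'T_{\rm a}/b))$.

\textbf{Remark 3}. \emph{Theorem 3} lets obstacles appear anywhere ahead of the row. If they can arise only at the positions of other robots, \emph{Corollary 1} still applies, but we do not prove that the term $\ln P/\bar k$ is necessary.

\section{Conclusions}

This paper gives a spare width law for a row of minimum-speed robots among obstacles that appear online. \emph{Theorem 1} establishes the switching logic, and \emph{Theorem 2} turns it into safe motion in rectangular and trapezoid tubes. For rectangular tubes, a fixed speed ratio and large $P$, \emph{Theorem 3} shows that the leading term is exact and that the correction has the right order. The constants are too large for direct use in design, and the critical value of $H$ is located only between two constants. The sharp dependence on the turning radius, controllers with local sensing, and the question in \emph{Remark 3} remain open.

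\appendices

\section{Proof of Lemma 1}

Taking $z=y$ in \eqref{step} gives $\tilde\psi(y)\le u(y)\le\psi(y+1)$, and $\tilde\psi(0)=0$. Let $y<y'$ be points of $\Gamma$, and let $z$ attain the minimum for $y'$. If $z\le y$, then $\tilde\psi(y)\le\tilde\psi(y')$ because $K$ is monotone. If $z>y$, then $\tilde\psi(y)\le u(y)\le u(z)\le\tilde\psi(y')$. Subadditivity gives
\[
\tilde\psi(y')-\tilde\psi(y)\le K([y,y'])\le y'-y.
\]

For the lower bound, fix $z\le y$ in $\Gamma$. Put $a_1=0$ if $z=0$, and $a_1=z+1$ otherwise. Put $a_2=N$ if $y=N$, and $a_2=y-1$ otherwise. Then $u(z)=\psi(a_1)$, and
\[
\psi(a_2)\le u(z)+K([z,y]).
\]
This is clear if $a_1>a_2$. Otherwise it is the hypothesis, since $[a_1,a_2]^+=[z,y]$. Hence $\tilde\psi(y)\ge\psi(y-1)$ and $\tilde\psi(N)=Md$.

Extend $\tilde\psi$ to a profile by linear interpolation and by constants. The functions $\psi(\cdot\pm1)$ are linear between consecutive points of $\Gamma$, so the successor inequalities hold everywhere. $\square$

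\section{Proofs of Lemmas 2 and 3}

\emph{Proof of Lemma 2}. A point lies outside $U=U(Z,\lambda)$ exactly when $\Phi$ has a supporting line from below there. Each $z\in Z$ is a concave corner of $\Phi$, so $Z\subset U$.

Since $\Phi$ grows quadratically, each component of $U$ is a bounded interval $(a_1,a_2)$, and one line supports $\Phi$ at both ends. The ends are not in $Z$, so both derivatives there equal the slope of the chord. If the component contains $n$ points of $Z$, equality of the derivatives gives $a_2-a_1=\lambda n$. For $y^2$, and for each term $|y-z|$ with $z\notin(a_1,a_2)$, the slope of the chord equals the mean of the two derivatives. The same must hold for the sum of the other terms, which gives
\[
\sum_{z\in Z\cap(a_1,a_2)}(a_1+a_2-2z)=0.
\]
This proves (a).

For (b), the function of $(Z_1,\lambda_1)$ is that of $(Z_2,\lambda_2)$ plus a convex function. Hence it has a supporting line wherever the latter does.

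For (c), take $y\in I\setminus U$. Each component of $U(Z\cap I,\lambda)\subset U$ has its center in $I$ and misses $y$. Its half on the side of $y$ therefore lies in $I$. Summing over the components proves (c). $\square$

\emph{Proof of Lemma 3}. Denote the two gaps by $G$ and $G'$, and put $p=\#C$. We may assume $G>0$. The set
\[
I=\operatorname{conv}f(Q)\cup U(f(C),\lambda)
\]
is an interval of length $G+\lambda p$. The corresponding interval $I'$ has length at most $G'+\lambda'(p+1)$.

Write $\bar f(D)$ for the mean of $f$ over $D$. The two ends of $I$ have the form
\[
\bar f(D_+)+\lambda n_+/2,\qquad \bar f(D_-)-\lambda n_-/2.
\]
Here either $D_\pm$ is one point of $Q$ and $n_\pm=0$, or $D_\pm\subset C$ consists of the $n_\pm$ points in one component. Since $G>0$, the two ends do not come from the same component. Hence $n_++n_-\le p$.

If $n_+>0$, then $I'$ contains $U(f'(D_+),\lambda')$. This set has length $\lambda'n_+$ and centroid $\bar f'(D_+)$, so
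\[
\sup I'\ge\bar f'(D_+)+\lambda'n_+/2.
\]
This also holds if $n_+=0$, and the symmetric bound holds for $\inf I'$. Therefore
\[
|I|\le|I'|+\rho+(\lambda-\lambda')p/2.
\]
Subtracting $\lambda p$ gives the result. $\square$

\section{Proof of Lemma 4}

(a) Nonnegativity and monotonicity are immediate. The cut with $B=A$, $C=\varnothing$ and only the two required points has value $|A\setminus E|+|A\cap E|/\lambda\le|A|$.

Given two cuts at step $s$ whose bases meet, form $(B_1\cup B_2,C_1\cup C_2,Q_1\cup Q_2)$. Its horizon and its inflation $\lambda$ are the larger of the two. Any projection $f$ that it uses is used by both cuts. The intervals $\operatorname{conv}f(Q_1)$ and $\operatorname{conv}f(Q_2)$ both contain $f(s,y)$ for $y\in B_1\cap B_2$, so their union is $\operatorname{conv}f(Q_1\cup Q_2)$. By \emph{Lemma 2}(b), the new gap is at most
\[
\lambda_1g_1+\lambda_2g_2\le\lambda(g_1+g_2).
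\]
This holds even if $C_1$ and $C_2$ overlap. Thus the new value is at most the sum of the two values, which proves both subadditivity statements.

(b) Take a cut at step $s+1$ with base $B=[a_1,a_2]\supset A^+$. Form $B^-$ by replacing $a_1$ with $a_1+1$ if $a_1>0$, and $a_2$ with $a_2-1$ if $a_2<N$. Then $B^-\supset A$. Add to $Q$ the two endpoints of $B^-$ at step $s$. The result is a cut at step $s$ with the same obstacles, horizon, inflation and projections.

The interval $\operatorname{conv}f_0(Q)$ does not change. If $f_+$ is used and $y\in B^-$, then $f_+(s,y)\le f_+(s+1,a_2)$, and
\begin{align*}
3f_+(s,y)&\ge\pi(a_1+1)+s\\
&=3f_+(s+1,a_1)-|[a_1,a_1+1]\setminus E|.
\end{align*}
The case of $f_-$ is symmetric. Hence each gap, and so also $g$, increases by at most $|(B\setminus B^-)\setminus E|$. The first term of \eqref{value} decreases by exactly this amount.

(c) Take $B=I_o$, $C=\{o\}$ and the smallest possible $Q$. Since $E\supset(\hat y_o-4,\hat y_o+4)$, we have $B\subset E$. For $y\in B$ and each projection $f$,
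\[
|f(s,y)-f(x_o,\hat y_o)|\le1/2+2/w\le\lambda/2.
\]
All gaps vanish, so the value is zero. $\square$

\section{Proof of Lemma 5}

By \emph{Lemma 2}, both $E$ and $E'$ contain the set generated by $\mathcal O\cap\mathcal O'$, and each exceeds it by length at most $8$. Hence, for every interval $I$,
\begin{equation}
\big||I\cap E|-|I\cap E'|\big|\le8. \label{EE}
\end{equation}

Take a new cut $(B,C',Q)$ at step $t$ with $B\supset A$ and $h=X-t\ge w$. Its inflation is $\lambda'=\Lambda(h)$, and its value is $V'=|B\setminus E'|+g'$. We show that $\psi(B)\le V'$.

\emph{Case 1: $B=[0,N]$}. Put $n=\pi'(N)\le8P$. By \eqref{span}, $g'\ge n/\lambda'-P$. Then \eqref{Lam1} and \eqref{disc} give
\[
V'\ge N-P-8P(\lambda'-1)\ge Md=\psi(B).
\]

\emph{Case 2: $g'\ge8P$}. Then $V'\ge|B|\ge\psi(B)$.

\emph{Case 3: $B\ne[0,N]$ and $g'<8P$}. Let $C$ be $C'$ without the new obstacle, and put $p=\#C$. Then $(B,C,Q)$ is a cut for the old list. Denote its inflation by $\lambda$ and its value by $V=|B\setminus E|+g$. Since $\psi(B)\le K_t(B)\le V$, it suffices to prove $V\le V'$.

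By \eqref{reach}, we have $h\le72P$ and
\begin{equation}
h\le8(g'+p+1). \label{hbound}
\end{equation}
Since $t_0\le t-k$, we have $\lambda\ge\Lambda(h+k)$. So \eqref{Lam2} gives $\lambda-\lambda'\ge450/h$. Using $h\ge w\ge1000$, we obtain
\[
(\lambda-\lambda')\Big(g'+\frac p2\Big)\ge\frac{450}h\cdot\frac{h-8}{16}\ge26.
\]
By \eqref{EE}, \emph{Lemma 3} applies with $\rho=8$ to each projection used. As $\lambda'\le2$, it gives
\[
\lambda g\le\Big(\lambda'g'+10-(\lambda-\lambda')\frac p2\Big)_+\le(\lambda g'-16)_+.
\]
Since $\lambda\le2$, it follows that $g\le(g'-8)_+$.

If $g'\ge8$, then \eqref{EE} gives $V\le|B\setminus E'|+8+(g'-8)=V'$.

If $g'<8$, then $g=0$, and we claim that $B\subset E$. Suppose not. Let $I\supset B$ be the smallest interval containing the second coordinates of $Q$. By \emph{Lemma 2}(c), \eqref{EE}, and \eqref{span} for the new projection $f_0'$,
\[
4p\le|I\cap E|\le|I\cap E'|+8\le2(8+p+1)+8.
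\]
Thus $p\le13$, and \eqref{hbound} gives $h\le176$. This contradicts $h\ge1000$. Hence $B\subset E$ and $V=0\le V'$. $\square$

\section{Proof of Theorem 2}

In case (i), put $b_1=b$ and $\ell=vb/v'>b$, so that $H_\ell=H$. In both cases, let the row advance at speed $v$, and let one step be an advance of $\ell$, counted from the initial row. Use $(\xi+d)/b_1$ as the lateral coordinate. The discrete model then has $N=(W_0+d)/b_1$ and spacing $d/b_1$, and the left side of the second condition in \eqref{disc} equals $\sigma/b_1$. Put
\[
k=\lfloor vT_{\rm a}/\ell\rfloor,\qquad w=\min(\lfloor D_{\rm w}/\ell\rfloor-3,\,k).
\]
Since $H_\ell\le1/3000$ and $\ln P\ge1$,
\[
H_0\le\frac1{D_{\rm w}/\ell-4}+\frac{2\ln P}{vT_{\rm a}/\ell-1}\le3H_\ell.
\]
Hence \eqref{disc} holds.

A lane that meets an obstacle passes, at the abscissa of its center, within $b_1/2$ of that center. All such lanes therefore lie in an interval of normalized length $1$. Take its center $y_o$ in $[0,N]$. Let $x_o$ be a step nearest to the center of the obstacle. Since $\ell\ge b$, the obstacle lies between steps $x_o-1$ and $x_o+1$.

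List the obstacle at the first step $t$ not earlier than its appearance. Then $x_o\ge t+D_{\rm w}/\ell-3/2>t+w$, and updates are at least $k$ steps apart. If the list is full, delete an obstacle that is no longer pending. One exists by \emph{Assumption 3}.

Apply \emph{Theorem 1}, and interpolate between steps by
\[
\xi_i(s+\tau)=\xi_i(s)+\big(\xi_i(s+1)-\xi_i(s)\big)\varphi(\tau),\quad0\le\tau\le1.
\]
Here $\varphi(\tau)=\tau$ in case (i), and $\varphi(\tau)=3\tau^2-2\tau^3$ in case (ii). These convex combinations preserve the spacing and stay in the tube.

At steps $x_o-1$, $x_o$ and $x_o+1$, for as long as $o$ is listed, each robot is outside a closed interval of length $1$. It moves by at most $1$ per step, so it remains on one side of this interval. The interpolated motion therefore misses the obstacle.

In case (i), $|\dot y_i|\le bv/\ell=v'$. In case (ii), with derivatives taken in $x$, we have $|\xi_x|\le3b_1/(2\ell)$, $|\xi_{xx}|\le6b_1/\ell^2$ and $|W_x|\le2\mu$. Also $\xi_x=0$ at every step, so the paths are continuously differentiable. Finally,
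\[
|y_x|\le\mu+|\xi_x|\frac{W_1}{W_0},\qquad
y_{xx}=\frac{2\xi_xW_x+\xi_{xx}W}{W_0}.
\]
By \eqref{ell}, $|y_x|\le v'/v$ and $|y_{xx}|\le1/R$. These give \eqref{model} and the curvature bound. $\square$

\section{Proof of Theorem 3}

Measure $y$ in units of $b$, time in units of $b/v'$, and $x$ in units of $vb/v'$. Then $|\dot y|\le1$ and $1/\gamma\le\dot x\le2$. Appearances must be $\bar k$ apart and $\bar w$ ahead. The first robot of the row is confined to $0\le y\le\sigma$, and we force it to collide.

Choose a cross-section far ahead, and divide it into \emph{slots} $[j,j+1]$, $j\in\mathbb Z$. One obstacle closes one slot. When the robot is at distance $s$ from the section, its crossing point is known to lie in a \emph{window} of length $2\gamma s$.

\emph{Pursuit}. This step follows Conway \cite{conway}. Put
\begin{gather*}
n=\lceil16\gamma\bar k\rceil\le17\gamma\bar k,\qquad s_j=2^{j+4}(\bar w+\bar k),\\
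J=\min\big(n,\lfloor\tfrac14\log_2P\rfloor\big)\ge1.
\end{gather*}
For $j=J,\dots,1$, stage $j$ runs while the distance falls from $s_j$ to $s_{j-1}$. It lasts at least $s_j/4$.

During stage $j$, close every slot with index congruent to $j-1$ modulo $n$ that meets the window at distance $s_j$. The number of these slots is at most
\[
2\gamma s_j/n+2\le s_j/(4\bar k).
\]
They can thus be closed at intervals $\bar k$, with time $\bar k$ left before the next stage. The distance remains at least $s_0\ge\bar w$.

The crossing point lies in all these windows. The robot therefore collides if it crosses in any of the residue classes $0,\dots,J-1$. Since $s_0\le\sqrt P$, the pursuit uses at most
\[
2^Js_0/(2\bar k)\le P^{3/4}/(2\bar k)
\]
obstacles.

If $J=n$, all classes are covered, and $\sigma^*=\infty$. This is the case when $H\ge(34\gamma)^4$, because then $\ln P\ge(H-1)\bar k\ge4n$.

\emph{The term $\ln P/\bar k$}. Suppose that $J<n$, so that $J\ge\frac18\ln P$. Put $\delta=J/n$, and let $\sigma\le P(1+\delta/2)$. The $S=\lfloor\sigma\rfloor+1$ slots $0,\dots,S-1$ cover $[0,\sigma]$. At least $\delta S$ of them belong to the classes $0,\dots,J-1$.

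Close all the others before the pursuit begins. This is possible if the section is far enough ahead. A collision is then certain, and the number of obstacles is at most
\[
S(1-\delta)+\frac{P^{3/4}}{2\bar k}
\le P-\frac{P}{34\gamma\bar k}+1+\frac{P^{3/4}}{2\bar k}\le P.
\]
The last step uses $2\bar k\le P^{3/4}$ and $P^{1/4}\ge34\gamma$. Hence
\begin{equation}
\frac{\sigma^*}{P}-1\ge\frac\delta2\ge\frac{\ln P}{272\gamma\bar k}. \label{low1}
\end{equation}

\emph{The term $1/\bar w$}. Put $m=\lceil2\gamma\bar w\rceil+2\le5\gamma\bar w$, and let $\sigma\le P(1+1/(2m))$. Among the slots $0,\dots,\lfloor\sigma\rfloor$, close in advance those whose index is not divisible by $m$. At distance $\bar w$, the window meets at most one of the remaining ones. Close it. A collision is certain, and at most $P-P/(2m)+2\le P$ obstacles are used. Hence
\begin{equation}
\frac{\sigma^*}{P}-1\ge\frac1{10\gamma\bar w}. \label{low2}
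\end{equation}

Together, \eqref{low1} and \eqref{low2} give $H\le282\gamma(\sigma^*/P-1)$. Restoring the unit $b$ completes the proof. $\square$

\begin{thebibliography}{99}

\bibitem{gao}
Y.~Gao, C.~Bai, and Q.~Quan, ``Distributed control within a trapezoid virtual tube containing obstacles for robotic swarms subject to speed constraints,'' arXiv:2212.12640, 2022.

\bibitem{mao}
P.~Mao \emph{et al.}, ``An efficient real-time planning method for swarm robotics based on an optimal virtual tube,'' arXiv:2505.01380, 2025.

\bibitem{r3r}
T.~M. Vielmetti, D.~R. Agrawal, and D.~Panagou, ``R3R: Decentralized multi-agent collision avoidance with infinite-horizon safety,'' arXiv:2510.06436, 2025.

\bibitem{okumura}
K.~Okumura and S.~Tixeuil, ``Fault-tolerant offline multi-agent path planning,'' arXiv:2211.13908, 2022.

\bibitem{amir}
M.~Amir and A.~M. Bruckstein, ``Fast uniform dispersion of a crash-prone swarm,'' arXiv:1907.00956, 2019.

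\bibitem{mitchell}
J.~S.~B. Mitchell, ``On maximum flows in polyhedral domains,'' \emph{Journal of Computer and System Sciences}, vol.~40, pp. 88--123, 1990.

\bibitem{arkin}
E.~M. Arkin, J.~S.~B. Mitchell, and V.~Polishchuk, ``Maximum thick paths in static and dynamic environments,'' \emph{Computational Geometry}, vol.~43, pp. 279--294, 2010.

\bibitem{karaman}
S.~Karaman and E.~Frazzoli, ``High-speed flight in an ergodic forest,'' arXiv:1202.0253, 2012.

\bibitem{varshney}
L.~R. Varshney, ``Limit theorems and optimal policies for flock flight through Poisson forests,'' arXiv:2610.39378, 2026.

\bibitem{mathe}
A.~M\'ath\'e, ``The angel of power 2 wins,'' \emph{Combinatorics, Probability and Computing}, vol.~16, pp. 363--374, 2007.

\bibitem{kloster}
O.~Kloster, ``A solution to the angel problem,'' \emph{Theoretical Computer Science}, vol.~389, pp. 152--161, 2007.

\bibitem{bowditch}
B.~H. Bowditch, ``The angel game in the plane,'' \emph{Combinatorics, Probability and Computing}, vol.~16, pp. 345--362, 2007.

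\bibitem{gacs}
P.~G\'acs, ``The angel wins,'' arXiv:0706.2817, 2007.

\bibitem{conway}
J.~H. Conway, ``The angel problem,'' in \emph{Games of No Chance}, MSRI Publications, vol.~29, 1996, pp. 3--12.

\bibitem{goodman}
A.~W. Goodman and R.~E. Goodman, ``A circle covering theorem,'' \emph{American Mathematical Monthly}, vol.~52, pp. 494--498, 1945.

\bibitem{brenier}
Y.~Brenier and E.~Grenier, ``Sticky particles and scalar conservation laws,'' \emph{SIAM Journal on Numerical Analysis}, vol.~35, pp. 2317--2328, 1998.

\bibitem{hassin}
R.~Hassin, ``Maximum flow in $(s,t)$ planar networks,'' \emph{Information Processing Letters}, vol.~13, p. 107, 1981.

\bibitem{itai}
A.~Itai, A.~G. Konheim, and M.~Rodeh, ``A sparse table implementation of priority queues,'' in \emph{Proceedings of ICALP}, 1981, pp. 417--431.

\end{thebibliography}

\end{document}
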